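# FACET-DEFINING NODE-PARTITION INEQUALITIES FOR THE POLYTOPE OF k-NODE CONNECTED SUBGRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The node-partition inequalities of Grötschel and Monma are studied for simple graphs whose polytope of k-node connected spanning subgraphs is full-dimensional. It is shown that the connectivity conditions in their facet theorem can be checked inside the individual parts. For three or more parts, this yields necessary and sufficient graph-theoretical facet conditions in two cases: when every part is *pendant* (its connectivity deficit can be met by a single edge), and when the parts are arbitrary but completely joined to each other. In both cases the conditions can be tested in polynomial time, with k part of the input. If just one part is allowed not to be pendant, the recognition problem in general graphs is NP-complete for every fixed k ≥ 2.

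## 1. Introduction

A communication network survives the failure of any k − 1 switches if it is k-node connected (k-connected, for short). Cutting plane methods for designing such a network within a graph G = (V, E) of possible links work with NCON(G; k), the convex hull of the incidence vectors of the k-connected spanning subgraphs of G. If Z ⊆ V, |Z| = k − 1, and V₁, …, V_p (p ≥ 2) is a partition of V∖Z, then the *node-partition inequality*

(1.1) ½ Σᵢ x(δ_{G−Z}(Vᵢ)) ≥ p − 1

is valid for this polytope. The question is when it defines a facet.

Grötschel and Monma (1990, Theorem 7.4) answered this in terms of the existence of certain k-connected subgraphs and of a nonsingular matrix. They remarked that they saw no equivalent graph-theoretical formulation. They also derived a sufficient condition (their Theorem 7.5), which requires each G[Vᵢ ∪ Z] to remain k-connected after the deletion of any edge.

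The corresponding question for cut inequalities and edge connectivity was settled by Stoer (1992), by means of deficits of node sets. Node-partition inequalities were studied further by Grötschel, Monma, and Stoer (1992) for low connectivity requirements, and by Mahjoub, Diarrassouba, Mahjoub, and Taktak (2017) for general k. As far as we know, this work gives neither the exact conditions below nor the complexity of the question.

We assume throughout that G is simple and NCON(G; k) is full-dimensional. In § 2 we introduce deficits for node connectivity. In § 3 we show that they alone determine which trees on the parts give k-connected subgraphs.

Section 4 contains the main theorem. It is an exact, polynomially testable characterization for p ≥ 3 when all parts are pendant. Every part that is a leaf of some feasible tree is pendant, and so is every part for which G[Vᵢ ∪ Z] is k-connected. Section 5 gives an exact characterization for p ≥ 3 arbitrary parts that are completely joined to each other. In § 6 we show that, for k ≥ 2, a single part that is not pendant makes the problem NP-complete. Hence there is no polynomial test for all instances unless P = NP.

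## 2. The polyhedral setting

We use the notation δ(X), E(X), G[X] and x(F) of Grötschel and Monma (1990). A single node counts as a 2-edge connected graph. Let k ≥ 1. Full-dimensionality of NCON(G; k) is the following standing assumption.

(2.1) The simple graph G is k-connected, and so is G − e for every e ∈ E.

Fix Z and the *parts* V₁, …, V_p. Let Ê be the set of edges joining different parts, and let E′ = E∖Ê and H = (V, E′). Let Ĝ = (V̂, Ê) arise from G − Z by shrinking each Vᵢ to a node vᵢ. It may have parallel edges. Inequality (1.1) reads x(Ê) ≥ p − 1.

A spanning tree T of Ĝ is *admissible* if H + T is k-connected.

**THEOREM 2.2** (Grötschel and Monma (1990), Theorem 7.4). *Inequality (1.1) defines a facet of NCON(G; k) if and only if*

(a) *for every e ∈ E′ there is a spanning tree T of Ĝ such that H − e + T is k-connected, and*

(b) *the incidence vectors of the admissible trees span ℝ^Ê.*

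For p = 2 a tree is a single edge, and these conditions can be checked directly. Our interest is therefore in p ≥ 3.

Call w ∈ ℝ^Ê *invariant* if w(T) is the same for all admissible trees T. All these trees have p − 1 edges. Hence (b) holds if and only if an admissible tree exists and every invariant vector is constant. We will use the usual exchange argument in the following form.

**LEMMA 2.3.** *Let w be invariant, and let F be a spanning forest of Ĝ such that every spanning tree containing F is admissible. Suppose that the graph Ĝ/F obtained by shrinking the components of F has two nodes or is 2-connected. Then w is constant on the edges joining different components of F.*

*Proof.* Two such edges f and g lie on a cycle C of Ĝ/F, possibly of length two. Extend C − f to a spanning tree T of Ĝ/F. Both F ∪ T and F ∪ (T + f − g) are admissible, so w_f = w_g. □

Let N_H(X) be the set of nodes outside X that have an H-neighbor in X. For a nonempty subset X of a part and for e ∈ E′, define the *deficits*

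(2.4) def(X) = k − |N_H(X)|,  def_e(X) = k − |N_{H−e}(X)|.

Deficits give rise to the following notions.

- A set D ⊆ Ê *supports* Vᵢ if |D ∩ δ(X)| ≥ def(X) for all nonempty X ⊆ Vᵢ.
- A *cover* of Vᵢ is a nonnegative integer vector m on Vᵢ with m(X) ≥ def(X) for all nonempty X ⊆ Vᵢ. Thus D supports Vᵢ exactly when its degree vector on Vᵢ is a cover.
- A *packing* in Vᵢ is a family of pairwise disjoint nonempty subsets of Vᵢ. Let ρᵢ be the largest total deficit of a packing.
- The *kernel* Kᵢ consists of the nodes that belong to the union of every packing of total deficit ρᵢ.

Using def_e in place of def, we define *e-supports* and ρᵢᵉ. We have ρᵢ ≥ def(Vᵢ) ≥ 1, because N_H(Vᵢ) ⊆ Z.

The next lemma is proved by an uncrossing argument familiar from connectivity augmentation; see Frank (1992).

**LEMMA 2.5.**

(a) *Every minimal cover m of Vᵢ has m(Vᵢ) = ρᵢ. The same holds for def_e and ρᵢᵉ.*

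(b) *A node u lies in Kᵢ if and only if some minimal cover is positive at u.*

(c) *ρᵢ ≤ ρᵢᵉ ≤ ρᵢ + 2.*

(d) *Covers can be recognized, and ρᵢ, ρᵢᵉ and Kᵢ can be computed, in polynomial time.*

*Proof.* Given a cover m, call X *tight* if m(X) = def(X). The function |N_H(·)| is submodular, so the union of two intersecting tight sets is tight. The maximal tight sets therefore form a packing.

(a) No packing has total deficit greater than m(Vᵢ). If m is minimal, every node at which it is positive lies in a tight set. The maximal tight sets then have total deficit m(Vᵢ). The same argument applies to H − e.

(b) Let m be minimal, and let U be the union of a packing of total deficit ρᵢ. Then ρᵢ ≤ m(U) ≤ m(Vᵢ) = ρᵢ, so m vanishes outside U. Hence m vanishes outside Kᵢ.

Conversely, start from the cover with all entries equal to k. Lower the entries other than u as far as possible, obtaining a cover m′. Then lower the entry at u, obtaining a minimal cover m. Suppose that m(u) = 0. Then no m′-tight set contains u, while every other node at which m′ is positive lies in one. The maximal m′-tight sets thus avoid u and have total deficit ρᵢ. Hence u ∉ Kᵢ.

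(c) We have def ≤ def_e ≤ def + 1, and the two functions differ only on sets containing an end of e.

(d) To test m, minimize for each v ∈ Vᵢ the submodular function m(X) + |N_H(X)| over v ∈ X ⊆ Vᵢ; see Grötschel, Lovász, and Schrijver (1988). The same works for H − e. The procedure in (b) then gives the rest. □

## 3. A local criterion

Joining the components around a separator by a tree with suitable degrees is a known device in connectivity augmentation. Jackson and Jordán (2005) use it when the number of components is large compared with k; see also Liberman and Nutov (2007). Here no assumption on p is needed, because the whole graph G is known to be k-connected.

**THEOREM 3.1.** *Let G be k-connected, and let T be a spanning tree of Ĝ. Then H + T is k-connected if and only if every G[Vᵢ] is connected and T supports every part.*

*Proof.* Suppose that H + T is k-connected. The p − 1 edges of T make H − Z connected, so H − Z has only p components. Hence every G[Vᵢ] is connected. A nonempty set X ⊆ Vᵢ has |V∖X| ≥ k, so it has at least k neighbors in H + T. Thus T supports Vᵢ.

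Now suppose that both conditions hold but H + T is not k-connected. Then V is the disjoint union of sets A, S, B with A, B ≠ ∅ and |S| ≤ k − 1, such that H + T has no edge between A and B. The graph G has such an edge, and it belongs to Ê. So there are indices i ≠ j for which Aᵢ = A ∩ Vᵢ and Bⱼ = B ∩ Vⱼ are nonempty.

Let f be the first and g the last edge of the path in T from vᵢ to vⱼ. Let Uᵢ and Uⱼ be the unions of the parts in the components of T − {f, g} containing vᵢ and vⱼ, respectively. Let U₀ be the union of the remaining parts. Put εᵢ = 1 if f has an end in Aᵢ, and εᵢ = 0 otherwise. Define εⱼ from g and Bⱼ in the same way. We claim that

(3.2) |S ∩ Uᵢ| ≥ |Z ∩ B| + 1 − εᵢ.

*Case 1.* Z ∩ B = ∅. We may assume that εᵢ = 0. Then Vᵢ meets A but is not contained in A. Since G[Vᵢ] is connected, Vᵢ meets S.

*Case 2.* Z ∩ B ≠ ∅. Each edge of T ∩ δ(Aᵢ) other than f leads into its own component of T − vᵢ. The union Y of the parts in this component lies in Uᵢ∖Vᵢ, is connected in H + T, and has a neighbor in A.

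The component contains a leaf v_l of T. Since T supports V_l, we have N_H(V_l) = Z. So Y also has a neighbor in B, and therefore Y meets S. It follows that

|T ∩ δ(Aᵢ)| ≤ |S ∩ (Uᵢ∖Vᵢ)| + εᵢ.

Moreover, N_H(Aᵢ) ⊆ (S ∩ Vᵢ) ∪ (Z∖B). Hence

k ≤ |N_H(Aᵢ)| + |T ∩ δ(Aᵢ)| ≤ |S ∩ Uᵢ| + (k − 1 − |Z ∩ B|) + εᵢ,

which is (3.2).

By symmetry, |S ∩ Uⱼ| ≥ |Z ∩ A| + 1 − εⱼ. Adding the two inequalities, and counting S ∩ Z and S ∩ U₀ as well, we obtain

|S| ≥ k + 1 − εᵢ − εⱼ + |S ∩ U₀|.

As |S| ≤ k − 1, this forces εᵢ = εⱼ = 1 and S ∩ U₀ = ∅. No edge of T joins A to B, so f ≠ g. But then U₀ is nonempty, is connected in H + T, and has neighbors in both A and B. It therefore meets S, a contradiction. □

By (2.1), Theorem 3.1 applies to G − e for every e ∈ E′. Theorem 2.2 thus takes the following form.

**COROLLARY 3.3.** *Inequality (1.1) defines a facet of NCON(G; k) if and only if*

(a) *every G[Vᵢ] is 2-edge connected,*

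(b) *for every e ∈ E′ some spanning tree of Ĝ e-supports all parts, and*

(c) *the incidence vectors of the spanning trees that support all parts span ℝ^Ê.*

In particular, once (2.1) holds, the edges inside Z have no influence on the answer.

## 4. Pendant parts

Call Vᵢ *pendant* if ρᵢ = 1. This means that no subset of Vᵢ has deficit two or more, and no two disjoint subsets have positive deficit. In this section all parts are pendant.

Each G[Vᵢ] is then connected, and Kᵢ is the intersection of the subsets of Vᵢ with positive deficit. By Lemma 2.5, a set of edges supports Vᵢ exactly when one of them has an end in Kᵢ.

We say that f ∈ Ê *serves* vᵢ if it has an end in Kᵢ. An edge of Ĝ is *double* if it serves both ends, and *idle* if it serves neither. A subgraph of Ĝ is *served* if each of its nodes is served by one of its edges. By Theorem 3.1, the admissible trees are precisely the served spanning trees.

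We need some terms for paths in Ĝ.

- A *leg* at v is a path (u₀, f₁, u₁, …, f_r, u_r) with u₀ = v and r ≥ 1, such that f_{t+1} serves u_t for 1 ≤ t < r, and f_r serves u_r.
- The leg is an *escape path* of v if, in addition, f₁ serves v. An escape path is served, and its last edge is double.
- A *fan* at v is a set of legs at v, any two of which share only the node v.
- Two nodes are *separable* if they have node-disjoint escape paths.
- A set W ⊆ V̂ is *closed* if every edge serving a node of W has both ends in W. An escape path that starts in a closed set stays in it.

**THEOREM 4.1.** *Assume (2.1), let p ≥ 3, and let all parts be pendant. Then (1.1) defines a facet of NCON(G; k) if and only if*

(a) *every G[Vᵢ] is 2-edge connected, and Ĝ is 2-connected;*

(b) *for every i and every e ∈ E′ with an end in Vᵢ, there is a fan of at most three legs at vᵢ whose first edges e-support Vᵢ;*

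(c) *at every node of Ĝ there is a fan of two escape paths;*

(d) *the two ends of every idle edge are separable;*

(e) *every closed set W with ∅ ≠ W ≠ V̂ contains two separable nodes, each of which has a neighbor outside W.*

The proof uses two facts about served forests.

**LEMMA 4.2.**

(a) *Every edge at a node v of a served forest F is the first edge of a leg at v in F. Such legs with distinct first edges form a fan. In particular, every node of F has an escape path in F.*

(b) *Suppose that Ĝ[U] is connected and contains an escape path of each of its nodes. Then every served forest F in Ĝ[U], possibly empty, extends to a served spanning tree of Ĝ[U]. If F has two components, it also extends to a served spanning forest of Ĝ[U] with two components, each containing one component of F.*

*Proof.* (a) Walk along the given edge. On entering a node, stop if the edge just used serves it. Otherwise continue along an edge of F that does. Since F is a forest, this produces a leg, and legs with distinct first edges meet only in v.

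(b) While some u ∈ U lies outside the forest, add an escape path of u in Ĝ[U] up to its first node in the forest. If there is no such node, add the whole path. The forest stays served, and no two components are merged. When it spans U, use the connectivity of Ĝ[U] to join components as required. □

*Proof of Theorem 4.1.* Suppose that (1.1) defines a facet. Then admissible trees exist and every invariant vector is constant.

(a) The first assertion is part of Corollary 3.3. If Ĝ had more than one block, the incidence vector of the edge set of a block would be invariant and not constant.

(b) Let T be a spanning tree that e-supports all parts. It is served, since def_e ≥ def. By Lemma 2.5, a minimal subset of T that e-supports Vᵢ consists of ρᵢᵉ ≤ 3 edges at vᵢ. Now apply Lemma 4.2(a).

(c) Suppose that there is no such fan at v. By Lemma 4.2(a), every admissible tree has exactly one edge serving v. The incidence vector of the edges serving v is then invariant. It is not constant, since p − 1 ≥ 2.

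(d) An idle edge f lies in some admissible tree T, by Theorem 2.2(b). The forest T − f is served, so the ends of f are separable.

(e) Suppose that W violates (e), and let T be admissible. Since W is closed, every component of T[W] is served. Each component also contains a node with a neighbor outside W. Two components would give a separable pair of such nodes, so T[W] is connected. Thus T has exactly |W| − 1 edges inside W. The incidence vector of the edges of Ĝ[W] is therefore invariant. It is not constant, because W contains an edge and some edge leaves W.

Now assume (a)–(e). By (a), (c) and Lemma 4.2(b), every served forest extends to an admissible tree. In particular, admissible trees exist.

If e ∈ E(Z), then def_e = def, and any admissible tree e-supports all parts. If e has an end in Vᵢ, the union of the fan in (b) is a served tree. Any admissible tree containing it e-supports all parts, because def_e = def on the other parts. This proves conditions (a) and (b) of Corollary 3.3.

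It remains to show that an invariant vector w is constant. We refer to w_f as the weight of f.

*Step 1. All edges serving a node v have the same weight, which we call the color c(v).*

The graph Ĝ − v is connected, and by (c) it contains an escape path of each of its nodes. So it has a served spanning tree. Adding to this tree any edge that serves v gives an admissible tree. The assertion follows.

*Step 2. Let v be incident with no double edge, and let P₁, P₂ be a fan of two escape paths at v. Then V̂∖{v} has a partition into C₁ and C₂, containing the nodes of P₁ − v and P₂ − v respectively, such that all edges at v and all edges between C₁ and C₂ have weight c(v).*

The first edges f₁ and f₂ of the two paths are not double, so P₁ − v and P₂ − v are served. Extend them to a served spanning forest F of Ĝ − v with two components C₁ and C₂.

Then F + f₂ is a served spanning forest of Ĝ with components C₁ and C₂ ∪ {v}. By Lemma 2.3, every edge leaving C₁ has the weight c(v) of f₁. The same holds for C₂ by symmetry.

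For the remaining steps, direct each edge away from every node that it serves. A double edge receives both directions, and an idle edge receives none.

*Step 3. Every strong component Q of this digraph is monochromatic.*

Let f be a double edge in Q. For each node of Q other than the ends of f, take the first edge of a shortest directed path to the set of ends of f. Together with f, these edges form a served spanning tree T_f of Ĝ[Q]. Both ends of f have color w_f, so

w(T_f) = Σ_{u∈Q} c(u) − w_f.

Extend T_f to an admissible tree. If g is another double edge in Q, replacing T_f by T_g gives another admissible tree. Hence w_f = w_g. So all nodes of Q that are incident with double edges have the same color.

Fix a node q ∈ Q, incident with a double edge if Q contains one, and follow any directed path in Q from q. If the next node is incident with a double edge, it has color c(q). If it is not, it has the color of its predecessor, by Step 2. Thus all nodes of Q have color c(q).

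Now let R(v) be the set of nodes reachable from v in the digraph. It is closed. Let B(v) be the set of nodes all of whose escape paths meet R(v). Clearly R(v) ⊆ B(v).

*Step 4. The set B = B(v) is closed and induces a connected subgraph. No node of B∖R(v) is incident with a double edge. Every node outside B has an escape path that avoids B.*

A double edge with one end outside R(v) has both ends outside R(v), and it is an escape path of each. This gives the second assertion.

A node outside B has an escape path P avoiding R(v). By Lemma 4.2(a), every node of P has an escape path within P. So P avoids B, which is the third assertion.

Suppose that an edge uy serves u ∈ B, where y ∉ B. Then u ∉ R(v), since R(v) is closed. This edge, followed by an escape path of y avoiding B, is an escape path of u avoiding R(v). This contradiction shows that B is closed.

Finally, the escape paths of nodes of B stay in B and meet the connected set R(v). Hence Ĝ[B] is connected.

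*Step 5. If R(v) is monochromatic, then every edge h = vu has weight γ = c(v).*

The nodes of R(v) are connected by edges of weight γ inside R(v). Consequently:

(∗) If two disjoint sets both meet R(v) and together contain it, then an edge of weight γ joins them.

*Case 1.* u ∈ R(v). The assertion is clear unless h is idle. In that case, (d) and Lemma 4.2(b) give a served spanning forest with two components, one containing u and the other v. By (∗) and Lemma 2.3, w_h = γ.

*Case 2.* u ∈ B∖R(v). Apply Step 2 to u. Both escape paths meet R(v), so (∗) applies to C₁ and C₂. Hence w_h = c(u) = γ.

*Case 3.* u ∉ B. Let L be the node set of the component of Ĝ − B containing u, and put W = V̂∖L. Every edge leaving L ends in B, so W is closed. Also Ĝ[W] is connected, because Ĝ and Ĝ[B] are.

By (e), there are separable nodes y₁, y₂ ∈ W with neighbors in L. They lie in B, so their disjoint escape paths lie in B and meet R(v). By Lemma 4.2(b), these paths extend to a served spanning forest of Ĝ[W] with two components C₁ ∋ y₁ and C₂ ∋ y₂. By Step 4 and Lemma 4.2(b), Ĝ[L] has a served spanning tree.

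We now have a served spanning forest of Ĝ with components C₁, C₂ and L. The set L is adjacent to both C₁ and C₂. By (∗), an edge of weight γ joins C₁ and C₂. Lemma 2.3 gives w_h = γ.

*Step 6. Every R(v) is monochromatic.*

We use induction on |R(v)|. Let Q be the strong component of v. Then R(v) is the union of Q and the sets R(y), taken over the arcs (u, y) leaving Q. Each such R(y) is smaller than R(v), and so it is monochromatic. By Step 5, the edge underlying (u, y) has weight c(y). It serves u, so c(y) = c(u), and c(u) = c(v) by Step 3.

By Steps 5 and 6, any two edges with a common end have the same weight. Since Ĝ is connected, w is constant. □

**COROLLARY 4.3.** *Under the hypotheses of Theorem 4.1, it can be decided in time polynomial in |V| whether (1.1) defines a facet, with k and p part of the input.*

*Proof.* Given at most three distinct nodes and a set of forbidden nodes, we can decide whether the former have disjoint escape paths avoiding the latter. Enumerate the last edges of the paths. These are disjoint double edges a_t b_t avoiding the forbidden set, where b_t is the final node. Delete the forbidden nodes and the b_t. A flow computation decides whether there are node-disjoint directed paths, possibly of length zero, from the given nodes to the a_t in some order.

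To test (b) and (c), enumerate the first edges of the fan and use Lemma 2.5(d). A first edge that serves its far end is a leg by itself. Any other first edge must be continued by an escape path of its far end, so the test above applies. That test also decides (d) and computes the sets B(v). Condition (a) is standard.

The proof of sufficiency uses (e) only for the closed sets V̂∖L, where L is a component of some Ĝ − B(v). It is therefore enough to test these sets, of which there are at most p². □

The theorem becomes simple when the graphs G[Vᵢ ∪ Z] are k-connected. Grötschel and Monma (1990, Example 7.6) showed, with p = 2, that this assumption does not guarantee a facet. Condition (b) below isolates the obstruction.

**COROLLARY 4.4.** *Assume (2.1), let k ≥ 2 and p ≥ 3, and let every G[Vᵢ ∪ Z] be k-connected. Then (1.1) defines a facet if and only if*

(a) *every G[Vᵢ] is 2-edge connected, Ĝ is 2-connected, and*

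(b) *there are no i ≠ j and e ∈ E(Vᵢ) such that two disjoint nonempty subsets of Vᵢ each have fewer than k neighbors in G − Vⱼ − e.*

*Proof.* Here def(Vᵢ) = 1, and proper subsets of Vᵢ have deficit at most zero. So all parts are pendant, Kᵢ = Vᵢ, and all edges of Ĝ are double. Given (a), conditions (c)–(e) of Theorem 4.1 hold automatically. Its condition (b) says that Vᵢ is e-supported by at most three edges leading to distinct parts.

Let e ∈ E′ have an end in Vᵢ. Every node of Z has at least two neighbors in Vᵢ, so def_e(Vᵢ) = 1. Hence def_e ≤ 1 on all subsets of Vᵢ.

By supermodularity of def_e, the minimal sets X ⊆ Vᵢ with def_e(X) = 1 are pairwise disjoint. Each contains an end of e. Each is also incident with an edge of Ê, because G − e is k-connected. So the required edges fail to exist exactly when there are two such sets and all their edges in Ê lead to one part Vⱼ. In that case (b) is violated.

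Conversely, two sets violating (b) have def_e = 1, and all their edges in Ê lead to Vⱼ. Edges to distinct parts therefore cannot e-support Vᵢ. □

## 5. Completely joined parts

We now drop all assumptions on the individual parts and on their edges to Z. Instead we assume that any two nodes in different parts are adjacent. The facet question then becomes a matter of counting deficits. Put ρ = Σᵢ ρᵢ and ρᵉ = Σᵢ ρᵢᵉ.

**THEOREM 5.1.** *Assume (2.1), let p ≥ 3, and let any two nodes in different parts be adjacent. Then (1.1) defines a facet of NCON(G; k) if and only if*

(a) *every G[Vᵢ] is 2-edge connected;*

(b) *ρᵉ ≤ 2p − 2 for every e ∈ E′;*

(c) *either ρ ≤ 2p − 4, or ρ = 2p − 3 and Kᵢ ≠ Vᵢ for at most one index i.*

*These conditions can be tested in polynomial time.*

*Proof.* The last assertion follows from Lemma 2.5(d).

Suppose that (1.1) defines a facet. The degrees in a spanning tree of Ĝ sum to 2p − 2. So Corollary 3.3 gives (a), (b), and ρ ≤ 2p − 2.

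If ρ = 2p − 2, every admissible tree has degree exactly ρ₁ at v₁. This yields an invariant vector that is not constant.

Suppose that ρ = 2p − 3, and that u ∈ Vᵢ∖Kᵢ and v ∈ Vⱼ∖Kⱼ with i ≠ j. By Lemma 2.5, an admissible tree containing uv has degree greater than ρᵢ at vᵢ and greater than ρⱼ at vⱼ. No such tree exists, contrary to Theorem 2.2(b). Thus (c) holds.

For the converse, recall that any n ≥ 2 positive integers with sum 2n − 2 are the degrees of a tree. If two of them sum to at least three, the corresponding nodes can be made adjacent: merge the two nodes, realize the shorter sequence, and split them again.

The ends of the tree edges can be placed anywhere within the parts. Hence every nonnegative integer vector m on V∖Z with total 2p − 2, and with m(Vᵢ) ≥ 1 for all i, is the degree vector of a spanning tree of Ĝ. This tree can be chosen to contain a given edge uv with u ∈ Vᵢ and v ∈ Vⱼ, provided that m(u), m(v) ≥ 1 and m(Vᵢ) + m(Vⱼ) ≥ 3.

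Assume (a)–(c). By raising minimal covers to a total of 2p − 2, we obtain an admissible tree, and also the trees required in Corollary 3.3(b). Let w be invariant.

Since ρ ≤ 2p − 3, at least three parts are pendant. Let V_l be one of them. Then ρ − ρ_l ≤ 2(p − 1) − 2, so Ĝ − v_l has a spanning tree supporting all the other parts. Any edge of Ê at a node of K_l completes it to an admissible tree. All these edges therefore have the same weight. The kernels of any two pendant parts are adjacent, so this weight γ does not depend on l.

Now let uv ∈ Ê with u ∈ Vᵢ and v ∈ Vⱼ. If ρ = 2p − 3, choose the notation so that u ∈ Kᵢ. Take minimal covers of all parts, the cover of Vᵢ being positive at u if u ∈ Kᵢ. Add one at v, and add one at u if u ∉ Kᵢ. By (c), the total is at most 2p − 2. Raise it to 2p − 2, and realize the resulting vector by a tree T containing uv.

The tree T is admissible, and T − uv still supports Vⱼ. As vⱼ has degree at least two in T, its component in T − uv contains a leaf v_l ≠ vⱼ of T. The part V_l is pendant. For y ∈ K_l, the tree T − uv + uy is admissible. Hence w_{uv} = w_{uy} = γ. □

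*Example 5.2.* Assume (2.1). Let G − Z be complete, and let the parts be its p ≥ 3 single nodes. Let μ be the number of nonadjacent pairs with one node in Z and the other outside Z. Then ρ = p + μ, ρᵉ ≤ ρ + 1, and Kᵢ = Vᵢ. So (1.1) defines a facet if and only if μ ≤ p − 3. Example 7.7 of Grötschel and Monma (1990) is an instance with μ = 0.

## 6. One part that is not pendant

We finally show that Corollary 4.3 does not extend to a single exceptional part, unless P = NP. We begin with a way of constructing instances.

Let Γ be a loopless 2-edge connected graph with at least three nodes. Let each node have a possibly empty set of *ports*, and let each end of an edge be *attached* to at most one port of its node. Assume that at least two edges are attached to every port, and that no two parallel edges are attached alike at both ends. An edge set *uses* a port if it contains an edge attached to that port.

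For k ≥ 2, construct G as follows.

- Let Z = {z} ∪ Z₀, where the k − 2 nodes of Z₀ are adjacent to all other nodes of G.
- For each node vᵢ of Γ, the part Vᵢ contains a triangle whose three nodes are adjacent to z. Let aᵢ be one of these three nodes.
- For each port of vᵢ, the part contains a further triangle, called a *petal*, whose three nodes are adjacent to aᵢ.
- Each edge of Γ becomes an edge of G. An end attached to a port is placed at a fixed node of the corresponding petal. An unattached end at vᵢ is placed at aᵢ.

Then G is simple and Ĝ = Γ.

**LEMMA 6.1.** *The graph G satisfies (2.1), and Vᵢ is pendant exactly when vᵢ has at most one port. A spanning tree T of Γ is admissible if and only if it uses every port. In that case H − e + T is k-connected for all e ∈ E′.*

*Proof.* Put G₀ = G − Z₀. Every G[Vᵢ] is 2-edge connected, and all blocks of G[Vᵢ ∪ {z}] are complete graphs on four nodes.

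Delete an edge e and a node y from G₀. If y = z, the rest is connected, because Γ and the parts are 2-edge connected. If y ≠ z, every remaining node is joined to z within its own part, except for the petals of Vᵢ when y = aᵢ. Each of these petals stays connected and has an edge other than e to another part. So G₀ − e is 2-connected. It follows that G is k-connected, and that G − e is k-connected for every edge e of G₀. It also follows that G has minimum degree at least k + 1.

Let e = tu with t ∈ Z₀. A separator of G − e with fewer than k nodes must separate t from u. Since t is adjacent to every other node, it must isolate u. This contradicts the degree bound. Hence (2.1) holds.

A set X ⊆ Vᵢ has positive deficit exactly when it has at most one neighbor in G[Vᵢ ∪ {z}]. These sets are Vᵢ and the nonempty unions of petals, and each has deficit one. The same is true after deleting an edge of G₀, because each block remains 2-connected. Deleting an edge between Z₀ and u ∈ Vᵢ affects only the deficit of {u}, which remains at most zero.

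So supporting Vᵢ and e-supporting Vᵢ are equivalent for all e ∈ E′. For a spanning tree, both mean using all ports of vᵢ. Now apply Theorem 3.1 to G and to G − e. □

*Example 6.2.* Let Γ consist of two triangles joined by a perfect matching, with one port at each node. Attach the triangle edges at both ends and the matching edges at neither. Conditions (a)–(d) of Theorem 4.1 hold. But each triangle is a closed set without a separable pair. Thus condition (e) cannot be omitted.

**THEOREM 6.3.** *For every fixed k ≥ 2, it is NP-complete to decide whether (1.1) defines a facet of NCON(G; k), given G satisfying (2.1), the set Z and the partition. This remains true if all parts but one are pendant and have at most six nodes. For such instances it is NP-hard even to distinguish a facet from the empty face.*

*Proof.* The trees in Theorem 2.2(a), together with |Ê| linearly independent admissible trees, form a certificate. So the problem is in NP.

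We reduce from satisfiability. Let φ be a formula in conjunctive normal form in which each variable occurs and no clause is empty. The graph Γ has a *hub* s and six copies of the following structure, which are disjoint apart from s.

- The hub has a port for each variable and a port for each clause.
- There is a node q_C for each clause C, a node y_{λ,C} for each literal λ of C, and a node r_ξ for each variable ξ. These nodes are called *ordinary*, and each has one port.
- An edge joins the hub port of C to q_C. It is not attached to the port of q_C.
- For each literal λ of C there is an edge q_C y_{λ,C}, attached at both ends.
- For each of the two literals λ of a variable ξ, a path P_λ leads from the hub port of ξ through all nodes y_{λ,C} to r_ξ. Each of its edges is attached at the end nearer to s along the path. Only the last edge is also attached at its other end.

Finally, add five pairwise adjacent nodes g₁, …, g₅ without ports. Join each of them to every port by an edge attached to that port. Lemma 6.1 applies to Γ. All parts except that of the hub are pendant and have at most six nodes.

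Suppose that an admissible tree T exists. For each hub port choose an edge of T attached to it. The chosen edges lead into distinct components of T − s. At most five of these components contain a node g_t. So there is a copy none of whose components contains such a node, and we consider that copy.

The component of a clause C contains q_C. Since the port of q_C is used, the component also contains some y_{λ,C}. The component of a variable ξ therefore contains no node q_C. Within it, the port of a node y_{λ,C} can be used only by the next edge of P_λ. So this component contains all of P_λ − s for one of the two literals λ of ξ. Declare this literal false.

The node y_{λ,C} found in the component of C lies in no component of a variable. Hence its literal is true, and φ is satisfied.

A k-connected subgraph satisfying (1.1) with equality meets Ê in an admissible tree. So if φ is unsatisfiable, the face defined by (1.1) is empty.

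Now suppose that φ is satisfiable, and fix a satisfying assignment. Associate a path with each hub port, as follows. For a variable, take the path P_λ of its false literal. For a clause C, take the path s, q_C, y_{λ,C} for a true literal λ of C. These paths meet only in s, and together they use all ports of their nodes. Join the port of each remaining ordinary node to g₁. This gives a spanning forest F₀ that uses every port, so admissible trees exist.

Let w be invariant, and let γ be the weight of g₄g₅. Consider any spanning forest F that uses every port and leaves g₄ and g₅ isolated. These two nodes are adjacent to all others, so Γ/F is 2-connected. By Lemma 2.3, all edges between different components of F have weight γ.

Applied to F₀, this shows that all edges at g₂, …, g₅ have weight γ. Interchanging g₁ and g₂ gives the same for the edges at g₁.

Every other edge f has an ordinary end b. If b lies on one of the chosen paths, replace that path by the edge from its hub port to g₃. In either case, join the port of b to g₂. Join to g₁ the ports of all other ordinary nodes that are not on the retained paths. The resulting spanning forest uses every port, leaves g₄ and g₅ isolated, and has {b, g₂} as a component. Hence w_f = γ.

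Thus w is constant. By Lemma 6.1 and Theorem 2.2, inequality (1.1) defines a facet. □

In this reduction the number ρᵢ of the hub is unbounded, whereas § 4 treats the case ρ = p. We do not know whether the problem is polynomially solvable for each fixed positive value of ρ − p.
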